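\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EX}{\mathsf{EX}}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\AX}{\mathsf{AX}}
\newcommand{\AG}{\mathsf{AG}}
\newcommand{\CTL}{\textsf{CTL}}
\newcommand{\PMC}{\textsf{PMC}}
\newcommand{\OPD}{\textsf{OPD}}
\newcommand{\OPDS}{\textsf{OPDs}}
\newcommand{\Frag}{\mathsf{CTL}(\EF,\EX,\AG,\AX)}
\newcommand{\vis}{\mathsf{vis}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Mod}{\mathcal{M}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\ST}{\mathit{ST}}
\newcommand{\Hor}{\mathit{Hor}}
\newcommand{\Ver}{\mathit{Ver}}
\newcommand{\Live}{\mathit{Live}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Rec}{\mathit{Rec}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\last}{\mathit{last}}
\newcommand{\pen}{\mathit{penult}}
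\newcommand{\nxt}{\mathit{next}}
\newcommand{\later}{\mathit{later}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\push}[1]{\xrightarrow{\mathtt{push}(#1)}}
\newcommand{\pop}[1]{\xrightarrow{\mathtt{pop}(#1)}}

\title{A short undecidability proof for pushdown module checking\\
with imperfect information and visible stack depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pushdown module checking (\PMC) asks whether an open pushdown system (\OPD) satisfies a branching-time formula in every environment. Bozzelli proved in 2011 that \PMC\ with imperfect information against \CTL\ is undecidable even when the environment sees the depth of the stack. Her theorem holds for stable \OPDS\ with only environment configurations, and for formulas using only $\EF$, $\EX$ and their duals. We give a short proof of this theorem, with all its restrictions, by a reduction from the origin-constrained tiling problem. Our \OPD\ has four transition schemes, two stack symbols and fully visible control. We then show that, for the same class of \OPDS\ and with invisible control variables allowed, $\EF$ and $\AG$ alone give undecidability. This refutes the conjecture that closes Bozzelli's paper. Both problems are in fact $\Pi^1_1$-hard.
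\end{abstract}

\section{Introduction}

\noindent\textbf{Verification of open systems.}
In \emph{module checking}~\cite{KVW01}, an environment may disable some of the choices that a system offers. Each environment thus selects a subtree of the computation tree, and the specification has to hold in all these subtrees. Under \emph{imperfect information}~\cite{KV97}, the environment observes only part of each state and must treat computations that look alike in the same way.

\medskip
\noindent\textbf{Pushdown module checking.}
For open pushdown systems (\OPDS), module checking (\PMC) against \CTL\ is decidable under perfect information~\cite{BMP10}. It stays decidable if only control information is hidden, and becomes undecidable if the stack can be hidden~\cite{AMV07,ALMSV13}. Later positive results for strategy logics also assume a visible stack~\cite{MMS20}. The case where the environment sees the \emph{depth} of the stack, but not all its content, was left open in~\cite{AMV07}.

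Bozzelli~\cite[Theorem~3]{Boz11} showed that this case is undecidable, even for stable \OPDS\ with only environment configurations and for the fragment $\Frag$. Hers is the only earlier proof that we know. It reduces from Post's Correspondence Problem. The environment supplies an index sequence, a word and two factorizations of the word, and it links each factor to an index through the length of an auxiliary chain. The encoding is built in layers (marked words, marked trees, witnesses and their extensions), tied together by compatibility and well-formedness conditions. The \OPD\ that generates it hides information both in the control and on the stack.

\medskip
\noindent\textbf{Our contribution.}
All the results below concern stable \OPDS\ with visible stack content depth and only environment configurations.
\begin{itemize}
\item We reprove Bozzelli's undecidability theorem (Section~\ref{sec:main}). The system pushes $n$ hidden bits and then pops them, while the environment spells out the $n$-th antidiagonal of a tiling. Popping stops at the topmost~$1$. The environment cannot see where this happens, and pushing one more $0$ does not move the stopping point. A formula can therefore compare adjacent cells on consecutive antidiagonals. The \OPD\ and the formula are written out in full, and correctness takes two short lemmas. The control is visible, which makes stability immediate. The only result we import is the undecidability of origin-constrained tiling, a direct restatement of the halting problem.
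\item We show that an invisible finite clock can replace $\EX$ (Section~\ref{sec:further}). Hence the problem is undecidable for the $\EF$-fragment, which was conjectured to be decidable in~\cite[Section~5]{Boz11}. One more conjunct in the formula gives $\Pi^1_1$-hardness for both fragments.
\end{itemize}

Two ideas come from earlier work. The use of an invisible stack mark, whose placement cannot influence the environment, is from~\cite{Boz11}, whose encoding draws on Alur, Chaudhuri and Madhusudan~\cite{ACM06}. The observation that computations made of pushes followed by pops form half of a grid underlies the undecidability of monadic second-order logic on nested trees~\cite{ACM06}; see also~\cite{Kar11}. The simplification comes from letting the mark stop the computation and from describing tiling errors by an existential formula. Then neither the mark nor the choices of the environment have to be unique. We do not revisit the program-complexity and decidability results of~\cite{Boz11}.

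\section{Preliminaries}

Let $\N=\{0,1,2,\ldots\}$. We use the definitions of~\cite{Boz11}, stated for the special case in which every state belongs to the environment.

\subsection{Module checking with imperfect information}

A \emph{module} $\Mod$ is a Kripke structure with an initial state, in which each state $s$ has a \emph{visible part} $\vis(s)$. States without successors are allowed. A \emph{run} is a finite path from the initial state, and its visible part is obtained by applying $\vis$ to each of its states. The runs form a tree: the \emph{children} of a run are its one-step extensions, and a run carries the label of its last state.

A \emph{strategy tree} is a nonempty prefix-closed set $\ST$ of runs such that:
\begin{itemize}
\item[(S1)] if a run in $\ST$ has a child, then it has a child in $\ST$;
\item[(S2)] two runs with the same visible part are both in $\ST$ or both outside $\ST$.
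\end{itemize}

\noindent\textbf{\CTL\ module checking.}
The fragment $\Frag$ of \CTL\ is built from atomic propositions by Boolean connectives, $\EX$ and $\EF$, with the duals $\AX=\neg\EX\neg$ and $\AG=\neg\EF\neg$. The \emph{$\EF$-fragment} omits $\EX$ and $\AX$. In a tree, $\EX\psi$ holds at a node if $\psi$ holds at some child, and $\EF\psi$ holds if $\psi$ holds at the node or at some descendant. A tree satisfies a formula if its root does. We write $\Mod\models_r\varphi$ if every strategy tree of $\Mod$ satisfies $\varphi$.

A formula is \emph{existential} if it is built from propositional formulas by $\wedge$, $\vee$, $\EX$ and $\EF$. If $\ST\subseteq\ST'$ and $\ST$ satisfies an existential formula, then so does $\ST'$, because all witnesses are still present.

\subsection{Pushdown module checking with imperfect information}

An \OPD\ $\Sys$ \emph{with only environment configurations} has a finite set $Q$ of control states, an initial state $q_0$, a finite stack alphabet $\Gamma$ and a bottom symbol $\flat\notin\Gamma$. A \emph{configuration} is a pair $(p,\alpha)\in Q\times\Gamma^*\flat$, with the top of the stack on the left. The \emph{depth} of $\alpha$ is $|\alpha|-1$. There are three kinds of transitions:
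\begin{itemize}
\item an internal transition $p\to p'$ leaves the stack unchanged;
\item a push transition $p\push{\gamma}p'$ puts $\gamma\in\Gamma$ on top;
\item a pop transition $p\pop{\gamma}p'$ is enabled only if $\gamma$ is on top, and removes it unless $\gamma=\flat$.
\end{itemize}
The label of a configuration is a function of its control state and top symbol.

Control states and stack symbols are sets of variables, and each variable is declared visible or invisible. The map $\vis$ keeps the visible variables, except that $\vis(\gamma)$ is the empty word $\varepsilon$ if the stack symbol $\gamma$ is a nonempty set of invisible variables. We put $\vis(\flat)=\flat$ and extend $\vis$ letter by letter to configurations. The \emph{control is visible} if no control variable is invisible. The \emph{stack content depth is visible} if $\vis(\gamma)\neq\varepsilon$ for all $\gamma\in\Gamma$.

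A pair $(p,\gamma)\in Q\times(\Gamma\cup\{\flat\})$ is \emph{non-terminal} if some transition is enabled in state $p$ with $\gamma$ on top. The \OPD\ is \emph{stable} if the following holds for all non-terminal pairs $(p_1,\gamma_1)$, $(p_2,\gamma_2)$ with $\vis(p_1)=\vis(p_2)$ and $\vis(\gamma_1)=\vis(\gamma_2)$. Each transition enabled at the first pair is matched by a transition of the same kind enabled at the second, such that the two target states have the same visible part and, for pushes, so do the two pushed symbols.

The configurations form a module $\Mod_\Sys$ with initial state $(q_0,\flat)$. \emph{\PMC\ with imperfect information} takes $\Sys$ and $\varphi$ as input and asks whether $\Mod_\Sys\models_r\varphi$.

\section{Pushdown module checking with visible stack content depth}

\subsection{Undecidability for $\Frag$}\label{sec:main}

This subsection proves the following theorem. Its first sentence is Theorem~3 of~\cite{Boz11}.

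\begin{theorem}\label{thm:main}
\PMC\ with imperfect information against $\Frag$, and hence against \CTL, is undecidable for stable \OPDS\ with visible stack content depth and only environment configurations. This holds even if the control is visible and $|\Gamma|=2$.
\end{theorem}

A \emph{tiling system} $\Dom=(D,D_0,\Hor,\Ver)$ consists of a finite nonempty set $D$ of tiles, a subset $D_0\subseteq D$ and relations $\Hor,\Ver\subseteq D\times D$. A \emph{tiling} is a map $\tau:\N^2\to D$ such that, for all $x,y\in\N$,
\[
\tau(0,0)\in D_0,\qquad
(\tau(x,y),\tau(x,y+1))\in\Ver,\qquad
(\tau(x,y),\tau(x+1,y))\in\Hor .
\]
It is undecidable whether a given tiling system has a tiling~\cite{Wan63}. In the textbook proof~\cite[Section~5.6]{LP98}, row $y$ is the $y$-th configuration of a Turing machine. So Theorem~\ref{thm:main} is a consequence of the next statement.

\begin{theorem}\label{thm:reduction}
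From a tiling system $\Dom$ one can compute an \OPD\ $\Sys$ meeting all the restrictions of Theorem~\ref{thm:main}, and a $\Frag$ formula $\varphi$, such that $\Mod_\Sys\models_r\varphi$ iff $\Dom$ has no tiling.
\end{theorem}

\noindent\textbf{Construction of the \OPD\ $\Sys$.}
The control states are the tiles and an initial state $q\notin D$. Each is represented by its own visible variable. The stack symbols are $0=\{v\}$ and $1=\{v,h\}$, where $v$ is visible and $h$ is invisible. The transitions are
\[
q\push{0}q,\qquad q\push{1}q,\qquad q\to t,\qquad t\pop{0}t'
\qquad\quad(t,t'\in D).
\]
A configuration with control state $p$ and top symbol $\gamma$ is labeled by the single proposition $(p,\gamma)$. In formulas, $p$ means ``the control state is $p$'' and $\zero$ means ``the top symbol is $0$''. Both are disjunctions of propositions.

The control and the stack depth are visible. The \OPD\ is stable: the transitions from $q$ do not depend on the top symbol, and a tile $t$ occurs in just one non-terminal pair, namely $(t,0)$.

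The \emph{trace} of a run is its sequence of control states. The environment sees exactly the control state and the stack depth, and the trace determines the depth at each step. Thus \emph{two runs have the same visible part iff they have the same trace}.

A \emph{spine run} is a run that ends in state $q$. There is one for each stack content, and its trace is $q^{n+1}$ if the depth is $n$. Write its stack as $0^y\beta$, where $\beta$ starts with $1$ or $\flat$, and let $x$ be the depth of $\beta$. We call $(x,y)$ the \emph{address} of the run; note that $x+y=n$. The root has address $(0,0)$. Pushing $0$ changes the address $(x,y)$ to $(x,y+1)$. Every $(x,y)\in\N^2$ is an address, as the stack $0^y1^x\flat$ shows.

\medskip
\noindent\textbf{Encoding of maps $\N^2\to D$ by strategy trees.}
Let $\tau:\N^2\to D$ be any map, not necessarily a tiling. Its $n$-th antidiagonal is the word
\[
w_n=\tau(n,0)\,\tau(n-1,1)\cdots\tau(0,n)\in D^{n+1}.
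\]
Let $\ST_\tau$ be the set of runs whose trace is a prefix of $q^{n+1}w_n$ for some $n$.

In $\ST_\tau$, a spine run with address $(x,y)$ has its two spine children and exactly one other child. Below that child, the system follows $w_{x+y}$ for as long as it can pop a $0$, that is, for $y$ steps. So the subtree at that child is a chain, with control states
\begin{equation}\label{eq:chain}
\tau(x+y,0),\ \tau(x+y-1,1),\ \ldots,\ \tau(x,y),
\end{equation}
and $\zero$ holds at every node of the chain except the last. For example, the stack $0010\flat$ gives the address $(2,2)$ and the chain
\[
(\tau(4,0),\,0010\flat)\ \to\ (\tau(3,1),\,010\flat)\ \to\ (\tau(2,2),\,10\flat).
\]
Define
\[
\Live=\AG\bigl(q\rightarrow(\EX\,q\wedge\EX\,\neg q)\bigr).
\]

\begin{lemma}\label{lem:live}
Each $\ST_\tau$ is a strategy tree satisfying $\Live$. Conversely, each strategy tree satisfying $\Live$ contains $\ST_\tau$ for some $\tau:\N^2\to D$.
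\end{lemma}

\begin{proof}
The set $\ST_\tau$ is nonempty and prefix-closed. It satisfies (S2) because membership depends only on the trace. Its leaves are the ends of the chains, where no transition is enabled, so it satisfies (S1). It satisfies $\Live$ by the description above.

Now let $\ST$ be a strategy tree satisfying $\Live$. If $\ST$ contains a spine run of stack depth $n$, then by $\Live$ it contains one of stack depth $n+1$, and by (S2) all of them. So $\ST$ contains every spine run. For each $n$, use $\Live$ to choose in $\ST$ a non-spine child of the spine run with stack $0^n\flat$. By (S1), this child can be extended within $\ST$ by $n$ pops. The resulting run has trace $q^{n+1}w_n$ for some $w_n\in D^{n+1}$. Let $\tau$ be the map with antidiagonals $w_0,w_1,\ldots$\,. Every nonempty prefix of $q^{n+1}w_n$ is the trace of a run in $\ST$, so (S2) gives $\ST_\tau\subseteq\ST$.
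\end{proof}

\noindent\textbf{Construction of the formula $\varphi$.}
The following formulas read the last and the penultimate tile of the chain attached to a spine run:
\begin{align*}
\last_t&=q\wedge\EX\bigl(\neg q\wedge\EF(t\wedge\neg\zero)\bigr),\\
\pen_t&=q\wedge\EX\bigl(\neg q\wedge\EF(t\wedge\EX\,\neg\zero)\bigr).
\end{align*}
We put $\varphi=(\Live\rightarrow\Bad)$, where $\Bad$ is the existential formula
\begin{align*}
\Bad=\bigvee_{t\in D\setminus D_0}\last_t\ \
&\vee\bigvee_{(t,t')\in D^2\setminus\Ver}\EF\bigl(\last_t\wedge\EX(\zero\wedge\last_{t'})\bigr)\\
&\vee\bigvee_{(t,t')\in D^2\setminus\Hor}\EF\bigl(\last_t\wedge\EX(\zero\wedge\pen_{t'})\bigr).
\end{align*}

\begin{lemma}\label{lem:bad}
$\ST_\tau$ satisfies $\Bad$ iff $\tau$ is not a tiling.
\end{lemma}

\begin{proof}
The formulas $\last_t$ and $\pen_t$ can hold only at spine runs. Take a spine run with address $(x,y)$. By~\eqref{eq:chain}, its chain ends with $\tau(x,y)$. Its only spine child satisfying $\zero$ has address $(x,y+1)$, so the chain of that child ends with $\tau(x+1,y),\,\tau(x,y+1)$. Hence, at the given run,
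\begin{align*}
\last_t\text{ holds}&\iff t=\tau(x,y),\\
\EX(\zero\wedge\last_{t'})\text{ holds}&\iff t'=\tau(x,y+1),\\
\EX(\zero\wedge\pen_{t'})\text{ holds}&\iff t'=\tau(x+1,y).
\end{align*}
The root has address $(0,0)$, and every $(x,y)$ is the address of a run in $\ST_\tau$. So the three parts of $\Bad$ say precisely that $\tau$ violates the origin condition, a vertical condition, or a horizontal condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
If $\tau$ is a tiling, then by the two lemmas $\ST_\tau$ is a strategy tree that satisfies $\Live$ but not $\Bad$. So $\Mod_\Sys\not\models_r\varphi$.

Suppose there is no tiling, and let $\ST$ be a strategy tree satisfying $\Live$. By Lemma~\ref{lem:live} it contains some $\ST_\tau$, which satisfies $\Bad$ by Lemma~\ref{lem:bad}. Since $\Bad$ is existential, $\ST$ satisfies it too. So $\Mod_\Sys\models_r\varphi$.
\end{proof}

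This completes the proof of Theorem~\ref{thm:main}.

\subsection{Further undecidability results}\label{sec:further}

We first settle the question left open in~\cite[Section~5]{Boz11}. Here, as in that question, the \OPD\ may have invisible control variables.

\begin{theorem}\label{thm:ef}
\PMC\ with imperfect information against the $\EF$-fragment is undecidable for stable \OPDS\ with visible stack content depth and only environment configurations.
\end{theorem}

It suffices to combine Theorem~\ref{thm:main} with the next lemma.

\begin{lemma}\label{lem:clock}
Let $\Sys$ be a stable \OPD\ with visible stack content depth and only environment configurations, and let $\varphi$ be a $\Frag$ formula. One can compute an \OPD\ $\Sys'$ with the same three properties, and a formula $\varphi'$ of the $\EF$-fragment, such that $\Mod_\Sys\models_r\varphi$ iff $\Mod_{\Sys'}\models_r\varphi'$.
\end{lemma}

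\begin{proof}
Write $\varphi$ with $\EX$ and $\EF$ as its only modalities, and let $K$ exceed their nesting depth. The \emph{clock} is a directed graph with vertices $\nxt_k$, $\later_k$, $\wait_k$ for $0\le k\le K$, and the following edges:
\begin{itemize}
\item for $k<K$, from each of $\nxt_k$ and $\later_k$ to all three vertices of index $k+1$;
\item for every $k$, from $\wait_k$ to $\wait_k$ and to $\later_k$;
\item loops at $\nxt_K$ and $\later_K$.
\end{itemize}
Every vertex has an outgoing edge. Moreover, if $k+1<K$ and $c\in\{\nxt_k,\later_k\}$, then
\begin{itemize}
\item[$(*)$] a walk of $m$ steps from $c$ to $\nxt_{k+1}$ exists iff $m=1$, and one from $c$ to $\later_{k+1}$ exists iff $m\ge1$.
\end{itemize}

Let $\Sys'$ run $\Sys$ together with the clock, which starts at $\nxt_0$ and follows one edge at each transition. The clock vertex is stored in fresh invisible control variables. A configuration is labeled by one proposition recording its old label and its clock vertex, so formulas can test both. The stack depth is still visible. Since the clock is invisible and can always move, $\Sys'$ is stable.

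A run of $\Sys'$ is a pair $(\rho,\pi)$ of a run of $\Sys$ and an equally long walk from $\nxt_0$. Its visible part is that of $\rho$. By (S2), its membership in a strategy tree does not depend on $\pi$. As every walk can be extended, the strategy trees of $\Sys'$ are exactly the sets $\ST'=\{(\rho,\pi):\rho\in\ST\}$, where $\ST$ is a strategy tree of $\Sys$.

For $\psi$ of nesting depth less than $K-k$, define $[\psi]_k$ by leaving propositions unchanged, commuting with Boolean connectives, and setting
\[
[\EX\psi]_k=\EF(\nxt_{k+1}\wedge[\psi]_{k+1}),\qquad
[\EF\psi]_k=[\psi]_k\vee\EF(\later_{k+1}\wedge[\psi]_{k+1}).
\]
We claim that if $(\rho,\pi)\in\ST'$ and $\pi$ ends in $\nxt_k$ or $\later_k$, then $[\psi]_k$ holds at $(\rho,\pi)$ in $\ST'$ iff $\psi$ holds at $\rho$ in $\ST$. We argue by induction on $\psi$; the atomic and Boolean cases are immediate. In the two modal cases $k+1<K$. By $(*)$, the descendants of $(\rho,\pi)$ satisfying $\nxt_{k+1}$ project onto the children of $\rho$ in $\ST$, and those satisfying $\later_{k+1}$ project onto its proper descendants in $\ST$. The induction hypothesis applies at all these nodes, which proves the claim. Take $\varphi'=[\varphi]_0$.
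\end{proof}

The same reduction yields a stronger lower bound.

\begin{theorem}\label{thm:high}
The problems of Theorems~\ref{thm:main} and~\ref{thm:ef} are $\Pi^1_1$-hard.
\end{theorem}

\begin{proof}
Harel~\cite{Har85,Har86} proved that the following problem is $\Sigma^1_1$-complete (up to exchanging the axes): given a tiling system with $D_0=D$ and a tile $t^*$, is there a tiling $\tau$ with $\tau(n,0)=t^*$ for infinitely many $n$? Keep the \OPD\ $\Sys$ of Section~\ref{sec:main} and let
\[
\Rec=\AG\bigl(q\rightarrow\EF(q\wedge\EX\,t^*)\bigr).
\]
If $\tau$ is such a tiling, then $\ST_\tau$ satisfies $\Live\wedge\Rec\wedge\neg\Bad$.

Conversely, let a strategy tree $\ST$ satisfy this formula. It contains all spine runs, so by $\Rec$ and (S2) there are infinitely many $n$ for which it contains all runs with trace $q^{n+1}t^*$. For these $n$, choose the child in state $t^*$ in the proof of Lemma~\ref{lem:live}. We get $\ST_\tau\subseteq\ST$ with $\tau(n,0)=t^*$ infinitely often. Since $\Bad$ is existential, it fails in $\ST_\tau$, and $\tau$ is a tiling by Lemma~\ref{lem:bad}.

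Thus $\Mod_\Sys\models_r(\Live\wedge\Rec)\rightarrow\Bad$ iff no such tiling exists. Lemma~\ref{lem:clock} carries the bound over to the $\EF$-fragment.
\end{proof}

In particular, the \emph{unsolvability} of an instance of Post's Correspondence Problem many-one reduces to both problems. This recovers the form of the reduction stated in~\cite[Theorem~4]{Boz11}.

\section{Conclusion}

For stable \OPDS\ with visible stack content depth and only environment configurations, one hidden bit per stack cell makes \PMC\ against $\Frag$ undecidable. The system needs only to push for a while and then pop. With invisible control variables, the $\EF$-fragment is undecidable as well. Our removal of $\EX$ relies on hiding the clock, so it does not settle the $\EF$-fragment for \OPDS\ of this class whose control is visible.

\end{document}
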